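# The exact gain from splitting complementarity in nonlinear symmetric cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Haeser, Ramos, Santos, Secchin and Serranoni proposed the Split-CAKKT condition as a strengthening of the complementary approximate KKT (CAKKT) condition on symmetric cones. We determine how much the splitting gains. In finite dimension the two conditions are equivalent. In the Euclidean norm, the split residual is at most $3/(2\sqrt2)$ times the CAKKT residual, and this is sharp for every nonpolyhedral symmetric cone. In the trace and operator norms, the worst ratio is $\frac1\pi\log r+O(1)$, where $r$ is the largest rank of a simple factor. It is $(\frac1\pi+o(1))\log\min\{r,\log M\}$ when the multiplier, normalized by the tolerance and the constraint value, has size at most $M$.

For countable products of simple cones, with residuals in the trace norm, the two conditions agree for all problems if and only if the ranks are bounded. Otherwise, there is a cubic constraint in two variables for which every feasible point is CAKKT for every objective, while Split-CAKKT selects exactly the KKT points.

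We also show that the interior point theorem of the same authors improves to Split-CAKKT. However, on every nonpolyhedral symmetric cone it fails if its centrality test is replaced by a scaled neighborhood of the central path, however narrow.

**Key words:** symmetric cones, sequential optimality conditions, complementarity, lower bounds, triangular truncation.

## 1 Introduction

A minimizer of a degenerate problem may have no Lagrange multiplier, and the approximate multipliers computed near it then diverge. Expressions of complementarity that are equivalent at a KKT point need not remain equivalent along such a sequence. The choice among them determines what a convergence theorem says about its limit points.

In nonlinear programming, the CAKKT condition of Andreani, Martínez and Svaiter [6] asks that each product of a multiplier and a constraint value tend to zero. For a constraint $G(x)\in\mathcal K$ with multiplier $\sigma$, the extension in [2, 3] uses the Jordan product $\sigma\circ G(x)$. The extension in [4] splits $G(x)$ into its positive and negative parts and takes the inner product of each with $\sigma$.

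Andreani, Haeser, Ramos, Santos, Secchin and Serranoni [5] combined these ideas. Their Split-CAKKT condition requires the Jordan product of $\sigma$ with each part to tend to zero, and it implies both earlier extensions. They prove it for feasible limit points of an augmented Lagrangian method under a Łojasiewicz inequality. For an interior point method they obtain only CAKKT. They do not decide whether Split-CAKKT is strictly stronger than CAKKT, and we know of no later work that does. We answer this question and measure the difference, with matching upper and lower bounds.

The closest estimates come from operator theory. McIntosh [14] and Davies [8] showed that commutators with $|y|$ are not bounded by commutators with $y$ uniformly in the dimension, in the operator and trace norms. Aleksandrov and Peller [1] found the sharp double-logarithmic modulus of continuity of $y\mapsto|y|$. Behind these results is triangular truncation, whose norm in order $d$ is asymptotic to $\frac1\pi\log d$ [7]. We borrow from this literature the use of geometrically spaced eigenvalues, the Hilbert matrix, and Fourier estimates for Schur multipliers.

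Our problem concerns anticommutators. Passing from $\sigma\circ y$ to $\sigma\circ|y|$ multiplies matrix entries by factors $(|a|+|b|)/(a+b)$, where $a,b$ are eigenvalues of $y$. These factors are unbounded, so for arbitrary $\sigma$ there is no estimate even in order two. The upper bounds must therefore use $\sigma\in\mathcal K$, and the extremal multipliers must be built inside the cone.

Section 2 collects the tools. Section 3 proves the equivalence in finite dimension, and Section 4 computes the gain in the trace and operator norms. Section 5 realizes that gain in optimization problems and treats infinite products. Section 6 concerns the interior point method, and Section 7 concludes.

**Summary of contributions:**

- In finite dimension, CAKKT and Split-CAKKT have the same sequences. We find the best Euclidean constant (Theorem 3.1 and Corollary 3.1).
- In the trace and operator norms, we find the gain from splitting in terms of rank and multiplier size, with its leading constant (Theorem 4.1).
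- For countable products, in the trace norm, Split-CAKKT is a strictly stronger necessary condition exactly when the ranks are unbounded (Theorem 5.2).
- For the logarithmic barrier, the interior point theorem of [5] extends to scaled neighborhoods exactly when the cone is polyhedral (Theorem 6.1).

**Notation:** $\mathbb S^m$ is the space of real symmetric matrices of order $m$, and $\bullet$ is the entrywise product. For a matrix, $\|\cdot\|_p$ is the Schatten norm. For an element of a Jordan algebra, it is the $\ell^p$ norm of the eigenvalues. Thus $p=1$ gives the trace norm and $p=\infty$ the operator norm. Logarithms are natural.

## 2 Preliminaries

Let $\mathcal V$ be a finite-dimensional Euclidean Jordan algebra with identity $e$, cone of squares $\mathcal K$ and inner product $\langle u,v\rangle=\operatorname{tr}(u\circ v)$. It is a product of simple algebras, and $r(\mathcal V)$ denotes the largest of their ranks. The cone is polyhedral exactly when $r(\mathcal V)=1$. Put $L(u)v=u\circ v$ and $P(u)=2L(u)^2-L(u^2)$.

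**Proposition 2.1** ([9]).

*(i) $P(u)\mathcal K\subseteq\mathcal K$ for every $u$. If $u=\sum_j\lambda_jc_j$ in a Jordan frame, then $\mathcal V$ is the orthogonal sum of the Peirce spaces $\mathcal V_{jk}$ of the frame, and $L(u)$ acts on $\mathcal V_{jk}$ as the scalar $(\lambda_j+\lambda_k)/2$.*

*(ii) A simple algebra of rank $r$ contains $\mathbb S^r$ as a subalgebra, with the same eigenvalues. If $r\ge4$, it is an algebra of real, complex or quaternionic Hermitian matrices. It then embeds in the complex Hermitian matrices of order $2r$, with all multiplicities doubled.*

We may therefore regard $\mathbb S^d$ as a subalgebra of $\mathcal V$ whenever $d\le r(\mathcal V)$. This only adds zero eigenvalues.

**Proposition 2.2** ([11, Theorems 3.2 and 4.2]). *For $u,v\in\mathcal V$ and $1\le p\le\infty$,*
$$|\langle u,v\rangle|\le\|u\circ v\|_1,\qquad \|u\circ v\|_p\le\|u\|_p\|v\|_\infty,\qquad \|P(u)v\|_p\le\|u^2\circ v\|_p .$$

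Write $y_+=\Pi_{\mathcal K}(y)$ and $y_-=\Pi_{\mathcal K}(-y)$ for the projections, so that $y=y_+-y_-$ and $|y|=y_++y_-$. The *split residual* is
$$\operatorname{sp}_p(\sigma,y)=\max\{\|\sigma\circ y_+\|_p,\ \|\sigma\circ y_-\|_p\}.$$
The triangle inequality gives
$$\tfrac12\max\{\|\sigma\circ y\|_p,\|\sigma\circ|y|\|_p\}\le\operatorname{sp}_p(\sigma,y)\le\tfrac12\big(\|\sigma\circ y\|_p+\|\sigma\circ|y|\|_p\big).\tag{1}$$

## 3 Optimality conditions in finite dimension

Consider the problem
$$\underset{x\in\mathbb R^n}{\text{Minimize}}\ f(x)\quad\text{subject to}\quad G(x)\in\mathcal K,\quad h(x)=0,\tag{NSCP}$$
with continuously differentiable data.

**Definition 3.1** ([3, 5]). *Let $\bar x$ be feasible. Suppose that $x^k\to\bar x$, $\sigma^k\in\mathcal K$ and*
$$\nabla f(x^k)+Dh(x^k)^T\lambda^k-DG(x^k)^T\sigma^k\to0,\qquad\lambda^k\bullet h(x^k)\to0 .$$
*This is a* CAKKT sequence *if $\|\sigma^k\circ G(x^k)\|_1\to0$, and a* Split-CAKKT sequence *if $\operatorname{sp}_1(\sigma^k,G(x^k))\to0$. The point $\bar x$ satisfies either condition if it admits the corresponding sequence.*

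In finite dimension the choice of norm does not affect this definition. By (1), Split-CAKKT implies CAKKT. The next estimate gives the converse.

**Theorem 3.1.** *For all $\sigma\in\mathcal K$ and $y\in\mathcal V$,*
$$\operatorname{sp}_2(\sigma,y)\le\frac3{2\sqrt2}\,\|\sigma\circ y\|_2 .$$
*The constant is best possible whenever $\mathcal K$ is not polyhedral.*

*Proof.* On each Peirce space of a frame of $y$ we have
$$\Big(\frac{|\lambda_j|+|\lambda_k|}2\Big)^2\le\frac{\lambda_j^2+\lambda_k^2}2,$$
so $L(|y|)^2\preceq L(y^2)$. Since $\sigma$ and $P(y)\sigma$ both lie in $\mathcal K$,
$$\|\sigma\circ|y|\|_2^2\le\langle L(y^2)\sigma,\sigma\rangle=2\|\sigma\circ y\|_2^2-\langle P(y)\sigma,\sigma\rangle\le2\|\sigma\circ y\|_2^2 .$$

Put $a=\sigma\circ y_+$ and $b=\sigma\circ y_-$. We may assume that both are nonzero. Applying the last inequality to $\alpha y_+-\beta y_-$, with $\alpha,\beta>0$, gives
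$$6\alpha\beta\langle a,b\rangle\le\alpha^2\|a\|_2^2+\beta^2\|b\|_2^2 .$$
The choice $\alpha=\|b\|_2$, $\beta=\|a\|_2$ yields $\langle a,b\rangle\le\frac13\|a\|_2\|b\|_2$. Hence
$$\|a-b\|_2^2\ge\tfrac89\|a\|_2^2+\big(\|b\|_2-\tfrac13\|a\|_2\big)^2,$$
and the same holds with $a$ and $b$ exchanged. This proves the bound.

In $\mathbb S^2$, take $\sigma=\begin{pmatrix}1&1\\1&1\end{pmatrix}$ and $y=\operatorname{diag}(3,-1)$. Then $\|\sigma\circ y_+\|_2^2=27/2$ and $\|\sigma\circ y\|_2^2=12$, so equality holds. ∎

**Corollary 3.1.** *For (NSCP), the CAKKT sequences and the Split-CAKKT sequences are the same.*

In particular, under the hypotheses of [5, Theorem 5.1], the limit points of the interior point method are Split-CAKKT. Also, the regularity condition of [5, Definition 6.2] is unchanged if its two residuals are replaced by $\|\sigma\circ G(x)\|$.

## 4 The gain in the trace and operator norms

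The trace norm of $\sigma\circ y$ bounds the gap $|\langle\sigma,y\rangle|$ independently of the rank, and it is the norm used in the complementarity estimates of [5, Section 4]. The operator norm generalizes the componentwise test of nonlinear programming. For $p\in\{1,\infty\}$ and $3\le M\le\infty$, define
$$\kappa_p(\mathcal V,M)=\sup\big\{\operatorname{sp}_p(\sigma,y):\ \sigma\in\mathcal K,\ \|\sigma\circ y\|_p\le1,\ \|\sigma\|_p\|y\|_\infty\le M\big\}.$$
By homogeneity, this is the least $\kappa$ such that $\|\sigma\circ y\|_p\le\varepsilon$ and $\|\sigma\|_p\|y\|_\infty\le M\varepsilon$ imply $\operatorname{sp}_p(\sigma,y)\le\kappa\varepsilon$ for $\sigma\in\mathcal K$.

**Theorem 4.1.** *Let $p\in\{1,\infty\}$ and $r=r(\mathcal V)$.*

*(i) With no bound on the multiplier,*
$$\frac1\pi\log\frac r2\le\kappa_p(\mathcal V,\infty)\le\frac1\pi\log r+2 .$$

*(ii) Let $M\ge3$ and $N=\min\{r,\log M\}$. Then $\kappa_p(\mathcal V,M)\le\frac1\pi\log N+5$. If $N\ge3$, also*
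$$\kappa_p(\mathcal V,M)\ge\frac1\pi\log\frac N{2+\log\log N}-1 .$$

A large gain thus requires both an exponentially large rank and a doubly exponentially large normalized multiplier. The proof uses three lemmas, in which $p\in\{1,\infty\}$.

The first applies a known bound for matrices with real spectrum, due to Kahan [12] and in sharp form to Pokrzywa [15]; see also Mathias [13]. We include the argument.

**Lemma 4.1.** *For complex Hermitian matrices $\sigma\succeq0$ and $y$ of order $d$,*
$$\|\sigma\circ|y|\|_p\le\|\sigma y\|_p\le\Big(1+\frac4\pi+\frac2\pi\log d\Big)\|\sigma\circ y\|_p .$$

*Proof.* The matrix $\sigma\circ|y|$ is the Hermitian part of $\sigma|y|$, and $|y|$ equals $y$ times a unitary matrix. This gives the first inequality.

The eigenvalues of $Z=\sigma y$ are those of $\sigma^{1/2}y\sigma^{1/2}$. Thus, in some orthonormal basis, $Z$ is upper triangular with real diagonal. With $W=\sigma\circ y=(Z+Z^*)/2$, we obtain
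$$(Z-W)_{jk}=\operatorname{sgn}(k-j)W_{jk}.$$

Let $\theta_l=(2l-1)\pi/d$. Since $\sum_{\nu=1}^{d-1}\exp(-i\nu\theta_l)=-i\cot(\theta_l/2)$, discrete Fourier inversion gives
$$\operatorname{sgn}\nu=-\frac id\sum_{l=1}^d\cot(\theta_l/2)\exp(i\nu\theta_l)$$
for $0\le\nu<d$. The right side changes sign under $\nu\mapsto\nu-d$, so the formula holds for $|\nu|<d$. It expresses $Z-W$ as a linear combination of unitary conjugates of $W$. The moduli of the coefficients sum to
$$\frac1d\sum_{l=1}^d|\cot(\theta_l/2)|\le\frac4\pi\sum_{l\le d/2}\frac1{2l-1}\le\frac4\pi+\frac2\pi\log d .\qquad∎$$

The second lemma is independent of the order. Positivity controls the singular part of the factor $(|a|+|b|)/(a+b)$. What remains is a hyperbolic tangent multiplier of the kind studied in [1, Section 4].

**Lemma 4.2.** *Let $\sigma\succeq0$ and $y$ be complex Hermitian matrices with $\|\sigma\circ y\|_p\le1$ and $\|\sigma\|_p\|y\|_\infty\le M$, where $3\le M<\infty$. Then*
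$$\|\sigma\circ|y|\|_p\le5+\frac2\pi\log\log M .$$

*Proof.* After rescaling, assume $\|y\|_\infty=1$ and $\|\sigma\|_p\le M$. Put $\Lambda=\log M\ge1$. Obtain $v$ from $y$ by raising the modulus of each eigenvalue to at least $M^{-2}$, keeping its sign and treating zero as positive. For $W=\sigma\circ v$,
$$\|W\|_p\le1+1/M,\qquad\|\sigma\circ|y|\|_p\le\|\sigma\circ|v|\|_p+1/M.\tag{2}$$

In an eigenbasis, write $|v|=\operatorname{diag}(w_j)$ and $v=J|v|$, where $J$ is a diagonal matrix of signs. For any matrix $X$, put
$$X_{\rm d}=(X+JXJ)/2,\qquad X_{\rm o}=(X-JXJ)/2 .$$
Neither operation increases the norm. Define $S=|v|^{1/2}\sigma|v|^{1/2}$ and
$$T_{jk}=\frac{\sqrt{w_j}-\sqrt{w_k}}{\sqrt{w_j}+\sqrt{w_k}}=\tanh\frac{\alpha_j-\alpha_k}2,\qquad\alpha_j=\tfrac12\log w_j\in[-\Lambda,0].$$
The identity $w_j+w_k=(w_j-w_k)T_{jk}+2\sqrt{w_jw_k}$ gives, entry by entry,
$$\sigma\circ|v|=JW_{\rm d}+S_{\rm o}+T\bullet(JW_{\rm o}).\tag{3}$$

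The first term of (3) has norm at most $\|W\|_p$.

For the second, both $S=S_{\rm d}+S_{\rm o}$ and $JSJ=S_{\rm d}-S_{\rm o}$ are positive semidefinite. Evaluating them on an eigenbasis of $S_{\rm o}$ shows that $\|S_{\rm o}\|_p\le\|S_{\rm d}\|_p$. By Proposition 2.2,
$$\|S_{\rm d}\|_p=\|P(|v|^{1/2})\sigma_{\rm d}\|_p\le\||v|\circ\sigma_{\rm d}\|_p=\|JW_{\rm d}\|_p\le\|W\|_p .$$

For the third, put $u_{jk}=\alpha_j-\alpha_k$. Entrywise multiplication by $\exp(itu_{jk})$ is a unitary conjugation, so multiplication by $\sin(tu_{jk})$ or $\cos(tu_{jk})$ has norm at most one. Multiplication by $u_{jk}$ is the commutator with $\operatorname{diag}(\alpha_j+\Lambda/2)$, and has norm at most $\Lambda$. Since $\sin(tu)=\int_0^tu\cos(su)\,ds$, multiplication by $\sin(tu_{jk})$ has norm at most $\min\{1,t\Lambda\}$.

The classical formula
$$\tanh\frac u2=2\int_0^\infty\frac{\sin tu}{\sinh\pi t}\,dt$$
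now bounds the norm of entrywise multiplication by $T$ by
$$2\int_0^\infty\frac{\min\{1,t\Lambda\}}{\sinh\pi t}\,dt\le\frac2\pi+\frac2\pi\log\coth\frac\pi{2\Lambda}\le1+\frac2\pi\log\Lambda,$$
where we used $\coth z\le1+1/z$.

Combining (2) and (3),
$$\|\sigma\circ|y|\|_p\le\Big(3+\frac2\pi\log\Lambda\Big)\Big(1+\frac1M\Big)+\frac1M\le5+\frac2\pi\log\Lambda .\qquad∎$$

For the lower bound, we let the signs of the eigenvalues alternate along a geometric scale. The diagonal needed to make $\sigma$ positive then contributes little to $\sigma\circ y$.

**Lemma 4.3.** *Let $m\ge1$ and $q\ge2$, and put*
$$\eta=5\exp(-q)<1,\qquad\Gamma=\frac{2\log(m+1)}{\pi(1+\eta)} .$$
*There is $y=\operatorname{diag}(a_1,\dots,a_m,-b_1,\dots,-b_m)$, with $a_j,b_j\in(0,1)$, such that for each $p\in\{1,\infty\}$ some $\sigma\succeq0$ in $\mathbb S^{2m}$ satisfies*
$$\|\sigma\circ y\|_p\le1,\qquad\|\sigma\|_p\le\exp(6qm),\qquad\|\sigma\circ|y|\|_p\ge\Gamma .$$
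*For $p=1$, there is moreover an orthogonal matrix $U$ such that*
$$\langle\sigma,y\rangle=0,\qquad\langle\sigma\circ|y|,E\rangle\ge\Gamma,\qquad\text{where }E=\begin{pmatrix}0&U\\U^T&0\end{pmatrix}.\tag{4}$$

*Proof.* Take $a_j=\exp(-4qj)$ and $b_k=\exp(-4qk-2q)$, and put $\nu_{jk}=2(k-j)+1$. Then $\frac12\log(a_j/b_k)=q\nu_{jk}$. Define matrices of order $m$ by
$$C_{jk}=\coth(q\nu_{jk}),\qquad H_{jk}=\frac2{\pi\nu_{jk}} .$$
The matrix $H$ is Toeplitz with the unimodular symbol $-i\exp(i\theta/2)$, $0<\theta<2\pi$. Hence $\|H\|_\infty\le1$.

The entries $H_{jk}$ and $C_{jk}$ have the same sign, and $|C_{jk}|\ge1$. The value $|\nu_{jk}|=2l-1$ occurs $2m-(2l-1)$ times. Therefore
$$\frac1m\sum_{j,k}H_{jk}C_{jk}\ge\frac2\pi\Big(\sum_{l=1}^m\frac2{2l-1}-1\Big)\ge\frac2\pi\sum_{l=1}^m\frac1l\ge\frac2\pi\log(m+1).\tag{5}$$

Let $X$ be a real matrix of order $m$ with $|X_{jk}|\le\xi$, and put $R_{jk}=X_{jk}/\sinh(q\nu_{jk})$. Every absolute row or column sum of $R$ is at most
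$$2\xi\sum_{l\ge1}\frac1{\sinh((2l-1)q)}\le\frac{4\xi\exp(-q)}{(1-\exp(-2q))^2}\le\eta\xi .$$
Thus $\|R\|_\infty\le\eta\xi$, and
$$\sigma_0=|y|^{-1/2}\begin{pmatrix}\eta\xi I&R\\R^T&\eta\xi I\end{pmatrix}|y|^{-1/2}\succeq0 .$$
Direct multiplication gives
$$\sigma_0\circ y=\begin{pmatrix}\eta\xi I&X\\X^T&-\eta\xi I\end{pmatrix},\qquad
\sigma_0\circ|y|=\begin{pmatrix}\eta\xi I&X\bullet C\\(X\bullet C)^T&\eta\xi I\end{pmatrix}.$$
In particular, $\langle\sigma_0,y\rangle=0$. Note also that $\||y|^{-1}\|_\infty=1/b_m\le\exp(6qm)$.

For $p=\infty$, take $X=H$ and $\xi=1$. Then $\|\sigma_0\circ y\|_\infty\le1+\eta$ and $\|\sigma_0\|_\infty\le2\eta/b_m$. Testing $H\bullet C$ on the vector of ones and using (5) gives
$$\|\sigma_0\circ|y|\|_\infty\ge\frac2\pi\log(m+1).$$
So $\sigma=\sigma_0/(1+\eta)$ has the required properties.

For $p=1$, take $X_{jk}=\xi=1/m$, so that $\|X\|_1=1$. Then $\|\sigma_0\circ y\|_1\le2(1+\eta)$ and $\|\sigma_0\|_1\le2\eta/b_m$. Let $U$ be an orthogonal polar factor of $C$. By (5) and $\|H\|_\infty\le1$,
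$$\langle\sigma_0\circ|y|,E\rangle=\frac2m\|C\|_1\ge\frac4\pi\log(m+1).$$
Since $\|E\|_\infty=1$, the matrix $\sigma=\sigma_0/(2+2\eta)$ has the required properties. ∎

*Proof of Theorem 4.1.* We start with the upper bounds. On a simple factor of rank at most three, Theorem 3.1 and comparison of norms in $\mathbb R^3$ give
$$\operatorname{sp}_p(\sigma,y)\le\frac{3\sqrt3}{2\sqrt2}\|\sigma\circ y\|_p\le2\|\sigma\circ y\|_p .\tag{6}$$
On any other factor, use Proposition 2.1(ii), Lemma 4.1 with $d\le2r$, and (1). The resulting constant is at most
$$1+\frac2\pi+\frac1\pi\log2r\le2+\frac1\pi\log r .$$
Summing over the factors when $p=1$, or taking the maximum when $p=\infty$, proves the upper bound in (i).

For (ii), embed all factors of rank at least four together as block diagonal complex matrices. The embedding multiplies all $p$-norms by the same constant. By homogeneity, Lemma 4.2 and (1) bound the contribution of these factors by $3+\frac1\pi\log\log M$. By (6), the other factors contribute at most $2$. Together with (i), this proves the upper bound in (ii).

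For the lower bounds, Lemma 4.3 and (1) show that
$$\kappa_p(\mathcal V,M)\ge\frac{\log(m+1)}{\pi(1+\eta)}\qquad\text{whenever }2m\le r\text{ and }6qm\le\log M .$$
This is also trivially true for $m=0$. For (i), take $m=\lfloor r/2\rfloor$ and let $q\to\infty$. For (ii), take $q=2+\log\log N$ and $m=\lfloor N/(6q)\rfloor$. Then $\eta\log(m+1)\le\eta\log N\le1$, so
$$\kappa_p(\mathcal V,M)\ge\frac{\log(m+1)-1}\pi\ge\frac1\pi\log\frac Nq-\frac{1+\log6}\pi\ge\frac1\pi\log\frac Nq-1 .\qquad∎$$

**Remark 1.** For $1<p<\infty$, triangular truncation is bounded in the Schatten $p$-norm independently of the order [10]. The proof of Lemma 4.1 then gives a constant independent of the rank. The growth in Theorem 4.1 is therefore special to $p=1$ and $p=\infty$.

## 5 The strength of the split condition

Theorem 4.1 compares two residuals for one multiplier. To separate optimality conditions, we must also exclude every other multiplier at every nearby point. We do so with a constraint whose derivative in one variable is a bounded Jordan multiple of $|G|$. From now on there are no equality constraints.

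Take $y,\sigma,E,\Gamma$ from Lemma 4.3 with $p=1$. Put $J=\operatorname{diag}(I,-I)$ and $\Omega=EJ$. For $x=(t,s)\in\mathbb R^2$, define the cubic map
$$G_m(t,s)=t\,(I+s\Omega)\,y\,(I+s\Omega)^T\in\mathbb S^{2m}.$$
Its coefficients have operator norm at most $2$, for all $m$ and $q$.

**Lemma 5.1.**

*(i) $G_m(t,s)\succeq0$ if and only if $t=0$. The matrix $\partial_tG_m$ is indefinite everywhere.*

*(ii) For every $x$ there is $Z\in\mathbb S^{2m}$ with $\|Z\|_\infty\le2$ and $\partial_sG_m(x)=Z\circ|G_m(x)|$.*

*(iii) If $t\ne0$, there is $\tau_m(x)\succeq0$ with*
$$DG_m(x)^T\tau_m=(0,\operatorname{sgn}t),\qquad\|\tau_m\circ G_m(x)\|_1\le\frac{1+s^2}{2\Gamma},\qquad\|\tau_m\|_1\le\frac{\exp(6qm)}{2\Gamma|t|}.$$

*Proof.* We have $E^2=J^2=I$ and $EJ=-JE$. Hence $\Omega^T=-\Omega$ and $\Omega^2=-I$. The matrix
$$Q(s)=\frac{I+s\Omega}{\sqrt{1+s^2}}\tag{7}$$
is orthogonal and satisfies $Q'=Q\Omega/(1+s^2)$. Thus $G_m=t(1+s^2)QyQ^T$, which gives (i).

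Since $y=J\circ|y|$ and $\Omega y+y\Omega^T=2E\circ|y|$, differentiation gives
$$\partial_sG_m=2t\,Q\big((sJ+E)\circ|y|\big)Q^T.\tag{8}$$
Also $|G_m|=|t|(1+s^2)Q|y|Q^T$ and $(sJ+E)^2=(1+s^2)I$. So (ii) holds with
$$Z=\frac{2\operatorname{sgn}t}{1+s^2}\,Q(sJ+E)Q^T.$$

For (iii), let $g=\langle\sigma\circ|y|,E\rangle\ge\Gamma$ and $\tau_m=Q\sigma Q^T/(2g|t|)$. By (4) and (8), $\langle\tau_m,\partial_tG_m\rangle=0$ and $\langle\tau_m,\partial_sG_m\rangle=\operatorname{sgn}t$. The norm bounds follow from Lemma 4.3. ∎

Part (ii) is an identity in any algebra containing $\mathbb S^{2m}$. For every element $\zeta$ of that algebra and every $x$, it gives
$$|\langle\zeta,\partial_sG_m(x)\rangle|\le2\|\zeta\circ|G_m(x)|\|_1\le4\operatorname{sp}_1(\zeta,G_m(x)).\tag{9}$$

**Theorem 5.1.** *Let $r=r(\mathcal V)\ge3$, $\delta>0$ and $f(t,s)=s$. There is a cubic map $G:\mathbb R^2\to\mathcal V$ with feasible set $\{t=0\}$ such that:*

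*(i) arbitrarily near the origin there are points $x$ with multipliers $\sigma\in\mathcal K$ satisfying*
$$\nabla f(x)=DG(x)^T\sigma,\qquad\|\sigma\circ G(x)\|_1\le\frac{(1+\delta)\pi}{4\log(r/2)};$$

*(ii) for all $x\in\mathbb R^2$ and all $\sigma\in\mathcal K$,*
$$\|\nabla f(x)-DG(x)^T\sigma\|+4\operatorname{sp}_1(\sigma,G(x))\ge1 .$$

*Proof.* Take $G=G_m$ with $m=\lfloor r/2\rfloor$, and $q$ so large that $\eta\le\delta$. Lemma 5.1(iii) at $(t,0)$, with $t>0$, gives (i). Since $\partial_sf=1$, inequality (9) gives (ii). ∎

The full factor $\frac1\pi\log r$ therefore persists when the point and the multiplier may be chosen anew.

We now pass to countably many conic constraints. Let $\mathcal V_1,\mathcal V_2,\dots$ be simple Euclidean Jordan algebras with cones $\mathcal K_i$. Let $\mathcal Y$ be the Banach space of sequences $y=(y_i)$ with $\|y\|_\infty=\sup_i\|y_i\|_\infty<\infty$. For continuously differentiable $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathcal Y$, consider
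$$\underset{x\in\mathbb R^n}{\text{Minimize}}\ f(x)\quad\text{subject to}\quad G(x)_i\in\mathcal K_i\ \text{ for all }i.\tag{10}$$

A multiplier is a sequence $\sigma_i\in\mathcal K_i$ with $\|\sigma\|_1=\sum_i\|\sigma_i\|_1<\infty$, paired with $\mathcal Y$ by $\sum_i\langle\sigma_i,y_i\rangle$. Products and projections act componentwise. We use Definition 3.1 as written, so residuals are measured in the norm of the multiplier space. For a CAKKT sequence, put
$$\gamma_k=\|\sigma^k\circ G(x^k)\|_1\,\log\log(3+\|\sigma^k\|_1).$$

**Theorem 5.2.**

*(i) Every local minimizer of (10) is Split-CAKKT.*

*(ii) A CAKKT sequence is a Split-CAKKT sequence if the ranks of the $\mathcal V_i$ are bounded, or if $\gamma_k\to0$.*

*(iii) Suppose that the ranks are unbounded. There is a cubic map $G:\mathbb R^2\to\mathcal Y$ with feasible set $\{t=0\}$ such that, for every continuously differentiable $f$ and every feasible $\bar x$:*

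- *$\bar x$ admits a CAKKT sequence with $\gamma_k$ bounded;*
- *$\bar x$ is Split-CAKKT if and only if it is KKT, and this holds if and only if $\partial_sf(\bar x)=0$.*

*Proof.* (i) We adapt the penalty argument of [5, Theorem 3.1]. Take a closed ball about the local minimizer $\bar x$ on whose feasible part $\bar x$ is optimal. Let $x^k$ minimize over this ball the function
$$f(x)+\|x-\bar x\|^2+\frac k2\sum_{i\le k}\|(G(x)_i)_-\|_2^2 .$$
The minimum is at most $f(\bar x)$. Every limit point $\hat x$ is therefore feasible and satisfies $f(\hat x)+\|\hat x-\bar x\|^2\le f(\bar x)$. It follows that $x^k\to\bar x$ and that the penalty term tends to zero.

Put $\sigma_i^k=k(G(x^k)_i)_-$ for $i\le k$, and $\sigma_i^k=0$ otherwise. For large $k$, stationarity gives
$$\nabla f(x^k)-DG(x^k)^T\sigma^k=2(\bar x-x^k)\to0 .$$
Moreover $\sigma^k\circ G(x^k)_+=0$, and $\|\sigma^k\circ G(x^k)_-\|_1$ is twice the penalty term.

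(ii) The upper bounds of Theorem 4.1 pass from finite truncations to the whole product. This settles the case of bounded ranks.

In general, put $\varepsilon_k=\|\sigma^k\circ G(x^k)\|_1$ and $B=\sup_k\|G(x^k)\|_\infty$. If $\varepsilon_k=0$, the split residual vanishes by Theorem 3.1. Otherwise,
$$\operatorname{sp}_1(\sigma^k,G(x^k))\le\varepsilon_k\Big(5+\frac1\pi\log\log M_k\Big),\qquad M_k=(3+\|\sigma^k\|_1)(3+B/\varepsilon_k).$$
For $u,v\ge3$ we have $\log\log(uv)\le\log2+\log\log u+\log\log v$. The bound therefore tends to zero when $\gamma_k\to0$.

(iii) Choose distinct indices $i_m$ such that $\mathcal V_{i_m}$ has rank at least $2m$. Let component $i_m$ of $G$ be $G_m$, with $q=2$, and let the other components be zero. The coefficients are uniformly bounded, so $G$ is a cubic polynomial with values in $\mathcal Y$. Its feasible set is $\{t=0\}$.

Summing the first inequality of (9) over the components gives
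$$|\langle\sigma,\partial_sG(x)\rangle|\le4\operatorname{sp}_1(\sigma,G(x))$$
for all $x$ and all multipliers $\sigma$. Hence Split-CAKKT implies $\partial_sf(\bar x)=0$.

At $\bar x=(0,\bar s)$, both $G$ and $\partial_sG$ vanish. Since $\partial_tG_1(\bar x)$ is indefinite, there is a multiplier $\bar\sigma$, supported on component $i_1$, with
$$DG(\bar x)^T\bar\sigma=(\partial_tf(\bar x),0).$$
If $\beta:=\partial_sf(\bar x)$ is zero, then $\bar\sigma$ is a KKT multiplier. Any KKT multiplier gives a constant Split-CAKKT sequence, with $\gamma_k=0$. This proves the equivalences.

If $\beta\ne0$, take
$$x^m=(\operatorname{sgn}(\beta)/m,\ \bar s),\qquad\sigma^m=\bar\sigma+|\beta|\,\tau_m(x^m),$$
where $\tau_m$ is placed in component $i_m$. By Lemma 5.1(iii), $DG(x^m)^T\sigma^m\to\nabla f(\bar x)$ and
$$\|\sigma^m\circ G(x^m)\|_1=O\big(1/\log(m+1)\big),\qquad\|\sigma^m\|_1=O\big(m\exp(12m)\big).$$
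This is a CAKKT sequence with $\gamma_m$ bounded. ∎

For example, the two conditions agree for countably many second-order cones of arbitrary dimensions. They differ for matrix inequalities of unbounded order. Part (iii) also shows that the hypothesis $\gamma_k\to0$ in (ii) cannot be weakened to boundedness.

**Remark 2.** Placing the blocks $G_m$ along a diagonal gives a single operator inequality on $\ell^2$. Part (iii) remains true with arbitrary positive trace class multipliers, because Lemma 5.1(ii) is then an operator identity and (9) holds for every self-adjoint trace class $\zeta$.

## 6 A limit to the convergence theory of the interior point method

We return to finite dimension. With the logarithmic barrier and parameter $\mu$, the method of [5, Section 5] accepts a point $x$, a slack $z\in\operatorname{int}\mathcal K$ and a multiplier $\sigma$ when
$$\max\big\{\|\nabla f(x)-DG(x)^T\sigma\|,\ \|G(x)-z\|_2,\ \|\sigma\circ(G(x)-z)\|_2\big\}\le\varepsilon\tag{11}$$
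and $\|\sigma-\mu z^{-1}\|_2\le\varepsilon$. Primal-dual methods for symmetric cones commonly measure centrality by a scaled test instead [16]:
$$\|P(z^{1/2})\sigma-\mu e\|_2\le\delta\mu,\qquad0<\delta<1.\tag{12}$$
This test implies $\sigma\in\operatorname{int}\mathcal K$. We determine when it can replace the original one.

**Theorem 6.1.** *Let $\mu_k>0$, $\varepsilon_k\ge0$ and $\delta_k\in(0,1)$, with $\mu_k\to0$ and $\varepsilon_k\to0$.*

*(i) If $\mathcal K$ is polyhedral and $(x^k,z^k,\sigma^k)$ satisfies (11) and (12) with these parameters, then every limit point of $\{x^k\}$ is CAKKT.*

*(ii) If $\mathcal K$ is not polyhedral, there is a polynomial $G:\mathbb R\to\mathcal V$, independent of the parameters, with feasible set $[0,\infty)$ and the following properties. For every objective, CAKKT at $0$ implies KKT at $0$. For $f(x)=(x-1)^2/2$, the point $0$ is not CAKKT, yet (11) and (12) hold along a sequence with $x^k\to0$, $z^k=G(x^k)$ and $f'(x^k)=DG(x^k)^T\sigma^k$.*

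*Proof.* (i) Here $P(z^{1/2})\sigma=z\circ\sigma$, so
$$\|\sigma^k\circ G(x^k)\|_2\le\varepsilon_k+\mu_k(1+\|e\|_2)\to0 .$$
Feasibility of the limit and stationarity follow from (11).

(ii) Work in a subalgebra $\mathbb S^2$ with identity $I$. Let $E=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and let $Q=Q(x)$ be the corresponding rotation (7). Put $g_1=(1+x^2)x$, $g_2=(1+x^2)x^5$ and
$$G(x)=Q\operatorname{diag}(g_1,g_2)Q^T+(e-I),\qquad F=QEQ^T.$$
Then $G$ is a polynomial, its feasible set is $[0,\infty)$, and $G(x)\in\operatorname{int}\mathcal K$ for $x>0$. We compute
$$G'=Q\operatorname{diag}(g_1',g_2')Q^T+(x-x^5)F,\qquad F\circ G=\tfrac12(g_1+g_2)F .$$
Since $g_1',g_2'\ge0$, $|x-x^5|\le|g_1+g_2|$ and $\|F\|_\infty=1$, it follows that
$$\langle\sigma,G'(x)\rangle\ge-2\|\sigma\circ G(x)\|_1\qquad\text{for all }\sigma\in\mathcal K,\ x\in\mathbb R .$$
Thus CAKKT at $0$ forces $f'(0)\ge0$, and then $f'(0)\operatorname{diag}(1,0)$ is a KKT multiplier. For the stated objective $f'(0)=-1$, so $0$ is not CAKKT.

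Now fix $\mu>0$. For $0<x<1$, set
$$\sigma=\mu G(x)^{-1}-\beta F,\qquad\beta=\frac{1-x+\mu\big(6/x+4x/(1+x^2)\big)}{2(x-x^5)} .$$
We have $\langle G^{-1},G'\rangle=6/x+4x/(1+x^2)$ and $\langle F,G'\rangle=2(x-x^5)$. Hence $\langle\sigma,G'\rangle=x-1=f'(x)$, and (11) holds with $z=G(x)$ and $\varepsilon=0$. Finally,
$$P(G^{1/2})\sigma-\mu e=-\beta\sqrt{g_1g_2}\,F=-\beta(1+x^2)x^3F .$$
For fixed $\mu$, this is $O(x)$ as $x\downarrow0$. For each $k$, a sufficiently small $x^k<1/k$ therefore satisfies (12). ∎

In this example $G(x^k)_-=0$ and $\langle\sigma^k,G(x^k)\rangle=\mu_k\operatorname{tr}e\to0$. The origin thus satisfies the inner product version of CAKKT from [4]. Consequently, the Jordan version is strictly stronger than that version on every nonpolyhedral symmetric cone.

## 7 Final Remarks

The two ingredients of Split-CAKKT act on different scales. The Jordan product excludes additional points as soon as a simple factor has rank two. The splitting excludes no further point in finite dimension. It gains at most $\frac1\pi\log r+O(1)$ in the trace and operator norms, and this gain is attained. On countable products, in the trace norm, it gives a strictly stronger optimality condition exactly when the ranks are unbounded.

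Two questions remain. The bounds of Theorem 4.1(ii) differ by a term of order $\log\log\log N$, and we have not determined the true second-order term. Theorem 6.1 concerns an acceptance test, and it leaves open whether particular Newton schemes that use scaled neighborhoods avoid the sequences constructed there.
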